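# THE PRICE OF A SHORT HORIZON FOR LEARNED OPTIMIZERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Learned optimizers are often meta-trained to minimize the mean loss over short windows of a long run. Wu et al. (2018) found that short horizons bias the learning rate of SGD, and expected learned optimizers to suffer as well. We prove this for optimizers with unlimited memory and unrestricted update rules, and we determine the size of the effect. Consider $T\ge\kappa$ steps on a noisy quadratic with large condition number $\kappa$, noise level $S$, and initial loss at most $S$. The statistical rate is of order $S/T$. If the mean loss is minimized over successive windows of $k$ steps, then on a problem of dimension $O(T\sqrt\kappa)$ the final loss is at least of order $S\min\{\kappa/T,\sqrt\kappa/k\}$. The best window length up to $k$ attains this bound within a logarithmic factor. Thus every horizon up to $T/\sqrt\kappa$ loses a factor of $\kappa$ in the worst case. The cause is a failure to explore curvature. We also prove two positive results. Tuning four suitable coefficients one step ahead is minimax optimal for smooth stochastic convex optimization. On a Gaussian family that contains our hard problems, a two-step horizon removes the bias, provided that the first step is unconstrained and its loss is not counted.

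## 1 INTRODUCTION

Meta-optimization chooses an optimizer by unrolling it and measuring the loss. Long unrolls are costly and hard to differentiate, so a run is commonly cut into short windows (Andrychowicz et al., 2016; Metz et al., 2019). Wu et al. (2018) showed how much damage a short horizon can do. On a noisy, ill-conditioned quadratic, the learning rate and momentum that are best for the next step decay too early, and they observed the same behavior in neural networks. They called this *short-horizon bias*, and argued that it should also affect methods that learn an entire algorithm. Much effort has since gone into longer horizons (Vicol et al., 2021; Huang et al., 2026).

The existing analyses concern particular update rules, and this leaves the central question open. Is the meta-objective at fault, or only the optimizer being tuned? There is good reason to suspect the optimizer. SGD must serve all curvatures with one learning rate, and it forgets its gradients. An optimizer that stored them all could report its best estimate of the minimum at every step. When the Hessian is known, this rule is both greedy and globally optimal. One might therefore hope that a sufficiently expressive learned optimizer has no short-horizon bias.

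We show that this hope is false. Let $H$ be the Hessian, $\kappa$ its condition number, $\Sigma$ the gradient noise covariance, and $S=\operatorname{tr}(H^{-1}\Sigma)$. Suppose the mean loss over each window of $k$ steps is minimized over *all* update rules. For large $\kappa$ and $T\ge\kappa$, we construct a problem of dimension $O(T\sqrt\kappa)$ on which the loss after $T$ steps is at least a constant times

$$\frac ST\cdot\min\Big\{\kappa,\ \sqrt\kappa\,\frac Tk\Big\}. \tag{1}$$

When the initial loss is at most $S$, horizon $1$ attains the first term, and horizon $k$ attains the second up to a factor $\log(2k)$. So raising the horizon from $1$ to $T/\sqrt\kappa$ improves the worst case by at most a constant.

The mechanism is different from the one that slows SGD. An optimizer learns about curvature by comparing gradients at different points, and under noise those points must be far apart. Moving away from the best current estimate raises the loss now and pays off much later. Our main tool, Theorem 1, makes this quantitative. It resembles the classical $\sqrt\kappa$ lower bound for quadratics, with the number of iterations replaced by a log-determinant that measures how far the trajectory spreads relative to the noise.

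The analysis also shows what can be repaired. The greedy learning rate and momentum of Wu et al. can converge as slowly as $T^{-1/3}$ on convex problems. Applying the same one-step meta-objective to four other coefficients gives the optimal worst-case rate for smooth convex losses with bounded noise variance (Theorem 3). Finally, on a Gaussian family that includes our hard problems, minimizing only the *last* loss of a two-step window over all update rules attains the statistical rate (Theorem 6). Which losses a meta-objective counts can therefore matter more than how far it looks ahead.

## 2 NOISY QUADRATIC PROBLEM

### 2.1 BACKGROUND

Wu et al. (2018) used the noisy quadratic model of Schaul et al. (2013). They derived the greedy schedule, proved that greedy learning rates are optimal in the spherical case, and showed the failure in the ill-conditioned case numerically. The closest later results also concern SGD. Collins-Woodfin et al. (2024) proved that an idealized line search can be arbitrarily slower than a fixed learning rate on least squares. Ge et al. (2019) proved that stable SGD schedules can be forced to miss the statistical rate by a factor $\kappa/\log\kappa$ infinitely often. Iterate averaging, in contrast, attains that rate asymptotically (Polyak & Juditsky, 1992). We know of no earlier bound on short-horizon bias that covers arbitrary update rules.

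Lower bounds for arbitrary algorithms on quadratics go back to Nemirovski & Yudin (1983). They have been extended to randomized algorithms by Simchowitz (2018), Dereziński et al. (2026) and Shamir (2026), among others. We borrow Chebyshev polynomials and random rotations from this literature. Its bounds count queries, so they do not explain slow progress when $T$ is far larger than $\sqrt\kappa$.

The idea that myopic decisions can prevent learning is familiar from adaptive control (Lai & Robbins, 1982). Raginsky & Rakhlin (2011) showed that queries become less informative as an optimizer converges. The log-determinant that we use has the form of the information gain in Gaussian process bandits (Srinivas et al., 2010).

### 2.2 ANALYSIS

#### 2.2.1 Notations

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{\rm op}$ for the operator norm. For square-integrable random vectors we use

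$$\langle x,y\rangle=\mathbb E[x^\top Hy],\qquad \|x\|^2=\langle x,x\rangle,$$

where the expectation covers all randomness, including $H$. Logarithms are natural unless marked otherwise. The letters $c,C,\kappa_0$ denote positive absolute constants, which we do not optimize.

#### 2.2.2 Problem formulation

A *task* consists of a minimum $\theta^*\in\mathbb R^d$, a Hessian $H$ with spectrum in $[1/\kappa,1]$, and a noise covariance $\Sigma$. Its excess loss and stochastic gradients are

$$\mathcal L(\theta)=\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad g_t=H(\theta_t-\theta^*)+\xi_t,$$

where, given the task, the $\xi_t$ are independent $\mathcal N(0,\Sigma)$.

A *problem* is a distribution over tasks. The meta-optimizer knows the problem, but the sampled task is hidden. An *optimizer* starts at $\theta_0=0$. It chooses $\theta_t$ by an arbitrary square-integrable function, or *rule*, of $g_0,\dots,g_{t-1}$ and an independent random seed. We write

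$$\mathcal E(x)=\mathbb E\mathcal L(x)=\tfrac12\|x-\theta^*\|^2,\qquad \ell=\mathcal E(0),\qquad S=\mathbb E\operatorname{tr}(H^{-1}\Sigma).$$

We call $\ell$ the initial loss and $S$ the noise level.

Our hard problems use the noise model from the experiments of Wu et al. A *Fisher problem* with diagonal spectrum matrix $\Lambda$ has

$$H=U\Lambda U^\top,\qquad \Sigma=\sigma^2H,\qquad \theta^*\mid H\sim\mathcal N(0,\tau^2H^{-1}),$$

with $U$ uniform on the orthogonal group. Here $S=\sigma^2d$ and $\ell=\tau^2d/2$ can be set independently.

#### 2.2.3 Optimal and Myopic Optimizers

Let the horizon $k$ divide $T$. For $n=0,k,\dots,T-k$, the meta-objective of the window that follows step $n$ is

$$J_n=\frac1k\sum_{j=1}^k\mathcal E(\theta_{n+j}).$$

An optimizer is **$(k,\delta)$-optimal** if, for each $n$, its rules for $\theta_{n+1},\dots,\theta_{n+k}$ bring $J_n$ within $\delta$ of the infimum over all rules, with the earlier rules held fixed. This is an idealization of truncated meta-training. The whole history is carried into each window, but effects on later windows are ignored.

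Our lower bound needs much less. Let $m_t$ be the orthogonal projection of $\theta^*$ onto the span of $\theta_0,\dots,\theta_t$ under $\langle\cdot,\cdot\rangle$. That is, $m_t$ is the best combination of the iterates so far with deterministic coefficients. Put $b_t=\mathcal E(m_t)$. An optimizer is **$(k,\delta)$-myopic** if

$$J_n\le b_n+\delta\qquad\text{for } n=0,k,\dots,T-k. \tag{2}$$

In words, each window does almost as well as standing still at $m_n$. Every $(k,\delta)$-optimal optimizer is $(k,\delta)$-myopic. The same holds if the windows are optimized within any smaller class that contains these standing-still rules.

#### 2.2.4 Lower Bounds

Define the *information gain* of an optimizer by

$$\mathcal I=\log\det(I+\Gamma/S),\qquad \Gamma=\big(\langle\theta_s,\theta_t\rangle\big)_{0\le s,t<T}.$$

Roughly, $\mathcal I$ counts the directions in which the trajectory spreads beyond the noise level. An *estimate* $\hat\theta$ is any square-integrable function of the seed and $g_0,\dots,g_{T-1}$. Examples are $\theta_T$ and all averages of the iterates.

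**Theorem 1** (Exploration is necessary)**.** *Let $\kappa\ge9$, and let $r,T$ be positive integers. There is a spectrum in $[1/\kappa,1]$, of dimension $d\le96(r+1)(T+r+1)$, with the following property. On every Fisher problem with this spectrum, if an optimizer satisfies*

$$300\big(\mathcal I+\log(2+T\ell/S)\big)\le r,$$

*then every estimate satisfies $\mathcal E(\hat\theta)\ge\frac{\ell}{96}\,e^{-6r/\sqrt\kappa}$.*

Myopic optimizers have small information gain. The increments of $m_t$ are orthogonal, so this sequence spreads like a Brownian path of total variance at most $2\ell$. Any further spread must be paid for by the *exploration cost*

$$R=\sum_{t=1}^T\big(\mathcal E(\theta_t)-b_t\big).$$

We show in Appendix A.3 that every optimizer satisfies

$$\mathcal I\le4\sqrt{T\ell/S}+4R/S, \tag{3}$$

and that (2) implies $R\le k\ell+T\delta$. This leads to our main result.

**Theorem 2** (Short-horizon bias for arbitrary update rules)**.** *Let $\kappa\ge\kappa_0$ and $S>0$.*

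*(a) Let $T\ge\kappa$ be a multiple of $k$. There is a Fisher problem with noise level $S$, initial loss $\ell\le\kappa S/T$ and dimension $O(T\sqrt\kappa)$ on which every estimate of every $(k,S/T)$-myopic optimizer satisfies*

$$\mathcal E(\hat\theta)\ge cS\min\Big\{\frac\kappa T,\frac{\sqrt\kappa}k\Big\}.$$

*(b) Fix any $\ell>0$ and positive integers $k,t_0$. For every sufficiently large multiple $T$ of $k$, there is a Fisher problem with these values of $S$ and $\ell$, whose dimension depends on $T$, on which every $(k,S/T)$-myopic optimizer has $\mathcal E(\theta_t)\ge c\kappa S/t$ for some $t\in[t_0,T]$.*

Part (a) covers all estimates, so averaging the iterates afterwards does not repair the loss. Part (b) shows that the bias is not a product of a specially scaled initialization. Since $S/\ell$ is arbitrary there, no fixed batch size removes it.

The proof of (a) uses myopia only to bound $R$. On the problem for $k=1$, therefore, *any* optimizer that achieves $\mathcal E(\hat\theta)<c\kappa S/T$ has $R\ge c\sqrt\kappa\,S$. A restricted architecture may avoid the bias because it cannot satisfy (2). This makes precise a warning of Wu et al.: solving the meta-problem more thoroughly can produce a worse optimizer.

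## 3 WHAT SHORT HORIZONS CAN ACHIEVE

### 3.1 Background: Subspace Minimization

In deterministic convex optimization, exact minimization over a few well-chosen directions gives optimal rates. The idea is due to Nemirovski and Yudin, and was developed by Narkiss & Zibulevsky (2005) and Drori & Taylor (2020). The proofs use the orthogonality of each new gradient to the directions just searched. We observe that a one-step meta-objective supplies the same orthogonality *in expectation* for noisy gradients, and that this is enough.

### 3.2 Greedy Meta-Optimization

In this subsection, a task is a convex function $f$ with $1$-Lipschitz gradient and minimizer $\theta^*$, and $\mathcal L=f-f(\theta^*)$. Let $D^2=\mathbb E|\theta^*|^2<\infty$. The noise $g_t-\nabla f(\theta_t)$ has mean zero given the task and the past, and second moment at most $V$. Let $\bar\theta_t$ and $\bar g_t$ be the averages of $\theta_s$ and $g_s$ over $s\le t$, with weights $s+1$. Consider the update

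$$\theta_{t+1}=(1-\lambda_t)\theta_t+\gamma_t(\bar\theta_t-\theta_t)-\alpha_tg_t-\beta_t\bar g_t. \tag{4}$$

**Theorem 3** (A minimax optimal greedy rule)**.** *Suppose that, at every step, the four real coefficients in (4) attain the minimum of $\mathcal E(\theta_{t+1})$. Then for all $T\ge1$,*

$$\mathcal E(\theta_T)\le\frac{8D^2}{T^2}+2D\sqrt{\frac VT}.$$

*If the tasks are also $(1/\kappa)$-strongly convex, then*

$$\mathcal E(\theta_T)\le\frac{4\kappa V}T+\frac{4\kappa\ell}{T^2}.$$

*Both bounds persist if $\theta_{t+1}$ minimizes $\mathcal E$ over a larger linear space of rules.*

The first bound is the optimal rate for this class (Nemirovski & Yudin, 1983; Lan, 2012). As in Wu et al., the meta-objective is assumed to be minimized exactly. No schedule is supplied, and $T$ need not be known. The choice of directions is essential, as the next result shows.

**Proposition 4** (Greedy learning rate and momentum)**.** *Let $v_{t+1}=\mu_tv_t-\alpha_tg_t$ and $\theta_{t+1}=\theta_t+v_{t+1}$, where $v_0=0$ and $(\alpha_t,\mu_t)\in\mathbb R^2$ minimizes $\mathcal E(\theta_{t+1})$. For $\kappa\ge1$ and $T\ge\kappa^2$, there is a two-dimensional noisy quadratic with $S=2$, $V\le2$ and $D^2=\kappa^3/(16T)$ on which $\mathcal E(\theta_T)\ge\kappa^2/(128T)$.*

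With $\kappa=T^{1/3}$, this loss is at least $T^{-1/3}/128$, whereas (4) achieves $O(T^{-1/2})$ on the same task.

### 3.3 Longer Windows

We return to noisy quadratics.

**Theorem 5** (Matching upper bounds)**.** *Consider any problem with $\ell\le S$. A $(1,0)$-optimal optimizer exists and satisfies $\mathcal E(\theta_T)\le8\kappa S/T$. Every $(k,\delta)$-optimal optimizer has last-window loss*

$$J_{T-k}\le\frac{C\sqrt\kappa\,S\log(2k)}k+2\delta.$$

Theorems 2 and 5 show that (1) is the worst-case loss of the best horizon up to $k$. The match is within a constant for $k\le T/\sqrt\kappa$, and within $O(\log(2k))$ otherwise. We do not claim that each intermediate horizon does as well as horizon $1$. At $k=T$ nothing is truncated, and the remaining factor $\sqrt\kappa$ comes from counting the loss of every iterate.

### 3.4 Counting Only the Last Loss

Wu et al. counted only the loss at the end of the lookahead. For $k=1$ this is the same as our meta-objective. For an unrestricted optimizer, the two differ drastically at $k=2$. On a Fisher problem, the least loss achievable from $t$ gradients when $H$ is known is

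$$B_t=\frac{S}{2(t+\sigma^2/\tau^2)}.$$

**Theorem 6** (One uncounted step removes the bias)**.** *Consider any Fisher problem, and let $T$ be even. Suppose that for every even $n<T$, the rules for $\theta_{n+1},\theta_{n+2}$ bring $\mathcal E(\theta_{n+2})$ within $\delta$ of its infimum over all rules. Then for every even $u\in[0,T]$,*

$$\mathcal E(\theta_T)\le B_{T-u}+\ell e^{-u/\kappa}+\kappa\delta.$$

For example, take the problem of Theorem 2(a), with $T\ge4\kappa\log\kappa$ and $\delta\le S/(\kappa T)$. Choosing $u\in[\kappa\log\kappa,T/2]$ gives a loss of at most $3S/T$.

The proof uses the uncounted step to probe curvature at a distant point. Wu et al. saw their optimized schedules produce large temporary losses, and excluded these as pathological. Theorem 1 and (3) show that some temporary loss is indispensable. The benefit is also fragile. If the uncounted step receives a weight of just $\sqrt\kappa/T$, exact meta-optimization again loses a factor of order $\kappa$ in the worst case (Appendix A.3.3).

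## 4 CONCLUSION

When the mean loss over short windows is fully minimized, short-horizon bias survives unlimited memory and expressiveness. On high-dimensional noisy quadratics its worst-case price is a factor of $\kappa$, and the price does not fall until the horizon is of order $T/\sqrt\kappa$. Short horizons are nevertheless enough for minimax rates if the optimizer has the right search directions.

Our lower bound uses a randomly oriented Hessian, more parameters than steps, and fresh noise in every gradient. It does not cover methods that exploit known structure in the Hessian, compute Hessian-vector products, or reuse a mini-batch at two points. Each of these can reveal curvature without a large excursion, so they are natural inputs for learned optimizers trained on short windows.

# A Proofs of Theorems

Section A.1 collects three lemmas. Theorems 1 and 2 are proved in A.2 and A.3, and the results of Section 3 in A.4–A.7.

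## A.1 Three Lemmas

In a Fisher problem, write $\theta^*=\tau U\Lambda^{-1/2}a$ and $\xi_t=\sigma U\Lambda^{1/2}\zeta_t$. Here $a,\zeta_0,\zeta_1,\dots$ are independent standard Gaussian vectors, independent of $U$ and the seed. Put $\tilde\theta_t=U^\top\theta_t$ and $\tilde g_t=U^\top g_t$.

The first lemma is a form of the usual random rotation argument. It says that anything an optimizer does outside the span of its gradients amounts to drawing a random vector.

**Lemma 7.** *On an extended probability space there are independent standard Gaussian vectors $z_0,\dots,z_T$, independent of $(a,\zeta_0,\dots,\zeta_{T-1})$, such that almost surely*

$$\tilde\theta_t\in\operatorname{span}(\tilde g_0,\dots,\tilde g_{t-1},z_0,\dots,z_t)\qquad(0\le t\le T).$$

*Proof.* Condition on $a$, the $\zeta_t$ and the seed. Reveal the pairs $(\tilde\theta_0,\theta_0),(\tilde g_0,g_0),(\tilde\theta_1,\theta_1),\dots$ in order. In each pair, one member is determined by the earlier pairs: $\theta_t$ is a function of earlier gradients, and $\tilde g_t$ is a function of $\tilde\theta_t$. So each step reveals only the image of a known vector under $U^\top$ or $U$. By induction and the invariance of Haar measure, $U$ stays conditionally uniform among the orthogonal matrices consistent with the revealed pairs.

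Let $V_t=\operatorname{span}(\tilde\theta_s,\tilde g_s:s<t)$, and let $P_t$ project onto $V_t^\perp$. Given the earlier pairs, $(I-P_t)\tilde\theta_t$ and $|P_t\tilde\theta_t|$ are determined. If the latter is nonzero, the direction of $P_t\tilde\theta_t$ is uniform in $V_t^\perp$. Draw a fresh standard Gaussian $z_t'$ and set

$$z_t=(I-P_t)z_t'+|P_tz_t'|\,\frac{P_t\tilde\theta_t}{|P_t\tilde\theta_t|},$$

or $z_t=z_t'$ if $P_t\tilde\theta_t=0$. Given the earlier pairs and $z'_0,\dots,z'_{t-1}$, the vector $z_t$ is standard Gaussian. This gives the claimed joint law. Also $\tilde\theta_t\in V_t+\operatorname{span}(z_t)$ almost surely, and the span property follows by induction. □

The second lemma is a determinant version of Carleman's resolvent inequality for nilpotent operators.

**Lemma 8.** *If $X$ is real and strictly lower triangular and $w\in\mathbb C$, then*

$$\|(I+wX)^{-1}\|_{\rm op}\le2\det(I+|w|^2XX^\top).$$

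*Proof.* Let $A_\pm=I\pm wX$, and let $N=A_-A_+^{-1}$ have singular values $s_j$. Since $\det A_\pm=1$, we have $\prod_js_j=1$. Moreover $A_+^*A_++A_-^*A_-=2(I+|w|^2X^\top X)$. Hence

$$\det(I+|w|^2XX^\top)=\det\frac{I+N^*N}2=\prod_j\frac{s_j+s_j^{-1}}2.$$

Every factor is at least $1$, so the determinant is at least $\max\{1,\|N\|_{\rm op}/2\}$. The claim follows from $A_+^{-1}=(I+N)/2$. □

The third lemma is the classical worst case for conjugate gradient.

**Lemma 9.** *For $\kappa\ge9$ and $r\ge1$, there are nodes $1=h_0>\dots>h_r=1/\kappa$ and probability weights $\nu_i$ such that every polynomial $p$ of degree at most $r$ with $p(0)=1$ satisfies*

$$|p|_\nu:=\Big(\sum_i\nu_ip(h_i)^2\Big)^{1/2}\ge e^{-3r/\sqrt\kappa}.$$

*Proof.* Shift the Chebyshev polynomial $\mathsf T_r$ to $[1/\kappa,1]$, and let the $h_i$ be its extremal points. Let $l_i$ be the Lagrange basis at these nodes, $Q=\sum_i|l_i(0)|$, and $\nu_i=|l_i(0)|/Q$. Then $1=\sum_il_i(0)p(h_i)\le Q|p|_\nu$.

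The signs of $l_i(0)$ alternate, as do the values $\pm1$ of the shifted Chebyshev polynomial at the nodes. Interpolating that polynomial at $0$ gives

$$Q=\mathsf T_r\Big(\frac{\kappa+1}{\kappa-1}\Big)\le\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^r\le e^{3r/\sqrt\kappa}.\qquad\square$$

## A.2 Exploration Is Necessary

### A.2.1 The spectrum

Take $h_i,\nu_i$ from Lemma 9. Put $n=32(T+r+1)$ and $M=(r+1)n$. Give $h_0=1$ multiplicity $d_0=M$, and give $h_i$ multiplicity $d_i=\max\{n,\lceil M\nu_i\rceil\}$ for $i\ge1$. Then $d\le3M$, and

$$d_i\ge n,\qquad d_i\ge d\nu_i/3,\qquad d_0\ge d/3.$$

Apply Lemma 7 with $\hat\theta$ in the role of $\theta_T$. Let $W_i$ be the $(2T+2)\times d_i$ standard Gaussian matrix whose rows are $a,\zeta_0,\dots,\zeta_{T-1},z_0,\dots,z_T$, restricted to the $i$th eigenspace.

For an $N\times m$ standard Gaussian matrix with $N\le m$, the least singular value is below $\sqrt m-\sqrt N-u$ with probability at most $e^{-u^2/2}$ (Davidson & Szarek, 2001, Theorem II.13). Use this with $u=\sqrt{d_i}/4$, noting that $d_i\ge16(2T+2)$. Except with probability $(r+1)e^{-n/32}\le1/4$,

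$$|v^\top W_i|^2\ge\tfrac14d_i|v|^2\qquad\text{for all }i\text{ and all }v. \tag{5}$$

Next let $\widehat\Gamma=(\theta_s^\top H\theta_t)_{s,t<T}$, so that $\mathbb E\widehat\Gamma=\Gamma$. By concavity of $\log\det$ and Markov's inequality, with probability at least $3/4$,

$$\log\det(I+\widehat\Gamma/S)\le4\mathcal I. \tag{6}$$

Thus (5) and (6) hold together with probability at least $1/2$. Fix such an outcome. The rest of the argument is deterministic. Because (5) holds for all $v$ at once, the coefficients below may depend on the outcome in any way.

### A.2.2 Dynamics in each eigenspace

Fix the eigenspace of an eigenvalue $h$, and restrict all vectors to it. Let $\Theta,G,\Xi$ have rows $\tilde\theta_t,\tilde g_t,\sigma\sqrt h\,\zeta_t$ for $t<T$. Let $Z$ have rows $z_0,\dots,z_T$, and put $q=\tau a/\sqrt h$.

By Lemma 7, there are a strictly lower triangular matrix $K$, a matrix $F$ and vectors $y,y'$, *the same for all eigenspaces*, such that

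$$\Theta=-KG+FZ,\qquad (U^\top\hat\theta)^\top=-y^\top G+y'^\top Z.$$

Since $G=h(\Theta-\mathbf 1q^\top)+\Xi$, we get $G=(I+hK)^{-1}(-h\mathbf 1q^\top+\Xi+hFZ)$. The error of $\hat\theta$ in this eigenspace is therefore

$$-\rho(h)\,q^\top-y^\top(I+hK)^{-1}\Xi+(\text{a combination of rows of }Z),$$

where $\rho(h)=1-hy^\top(I+hK)^{-1}\mathbf 1$.

Put $X=K(I+K)^{-1}$ and $x^\top=y^\top(I+K)^{-1}$. At $h=1$, the coefficient of $\Xi$ is $-X$ in $\Theta$ and $-x^\top$ in the error. Write $L=\mathcal L(\hat\theta)$. We apply (5) in three ways. For the error in every eigenspace, we keep the coefficient of $a$. For the error at $h=1$, we keep the coefficients of the $\zeta_t$. For an arbitrary combination of rows of $\Theta$ at $h=1$, we again keep the coefficients of the $\zeta_t$. The results are

$$L\ge\frac\ell{12}|\rho|_\nu^2,\qquad L\ge\frac S{24}|x|^2,\qquad \widehat\Gamma\succeq\frac S{12}XX^\top. \tag{7}$$

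### A.2.3 Reducing the degree

The polynomial $\rho$ may have degree $T$. We show that it is close to one of degree $r$. By (6), (7) and $1+48s\le(1+s)^{48}$,

$$\det(I+4XX^\top)\le\det(I+48\widehat\Gamma/S)\le e^{192\mathcal I}.$$

The matrix $X$ is strictly lower triangular. Lemma 8 and Cauchy's estimate on the circle $|w|=2$ give

$$\|X^j\|_{\rm op}\le2^{1-j}e^{192\mathcal I}\qquad(j\ge0).$$

From $I+hK=(I+(h-1)X)(I+K)$ we obtain the finite expansion

$$\rho(h)=1-h\sum_{j\ge0}(1-h)^jx^\top X^j\mathbf 1.$$

Let $p$ be the same expression with the sum restricted to $j<r$. Then $p$ has degree at most $r$ and $p(0)=1$. On $[0,1]$,

$$|\rho(h)-p(h)|\le4|x|\sqrt T\,2^{-r}e^{192\mathcal I}.$$

Lemma 9 and (7) now yield

$$e^{-3r/\sqrt\kappa}\le|p|_\nu\le\sqrt{12L/\ell}\,\Big(1+4\sqrt{2T\ell/S}\;2^{-r}e^{192\mathcal I}\Big).$$

The hypothesis gives $2^r\ge e^{207\mathcal I}(2+T\ell/S)^{207}$, so the bracket is at most $2$. Hence $L\ge\ell e^{-6r/\sqrt\kappa}/48$ with probability at least $1/2$. This proves Theorem 1. □

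## A.3 Myopic Optimizers

### A.3.1 Bounding the information gain

For positive semidefinite $A$, write $\Phi(A)=\log\det(I+A)$. This function is monotone and subadditive, and $\Phi(A)\le\operatorname{tr}A$.

**Lemma 10.** *Let $0\le a_1\le\dots\le a_N\le\bar a$ and $A_{st}=a_{\min(s,t)}$. Then $\Phi(A)\le2\sqrt{N\bar a}$.*

*Proof.* The principal minor on indices $j_1<\dots<j_n$ equals $a_{j_1}(a_{j_2}-a_{j_1})\cdots(a_{j_n}-a_{j_{n-1}})$. This is at most $(\bar a/n)^n\le\bar a^n/n!$. Summing over all principal minors,

$$\det(I+A)\le\sum_{n\ge0}\frac{(N\bar a)^n}{(n!)^2}\le\Big(\sum_{n\ge0}\frac{(N\bar a)^{n/2}}{n!}\Big)^2=e^{2\sqrt{N\bar a}}.\qquad\square$$

The $m_t$ are projections onto nested subspaces, so

$$\langle m_s,m_t\rangle=2(\ell-b_{\min(s,t)}),\qquad \|\theta_t-m_t\|^2=2(\mathcal E(\theta_t)-b_t).$$

The matrix $\Gamma$ is at most twice the sum of the Gram matrices of $(m_t)$ and $(\theta_t-m_t)$. Applying Lemma 10 to the first and the trace bound to the second proves (3).

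Since $b_t$ is nonincreasing, (2) implies that the window after step $n$ contributes at most $k(b_n+\delta-b_{n+k})$ to $R$. Summing over windows,

$$R\le k\ell+T\delta. \tag{8}$$

### A.3.2 Proof of Theorem 2

*(a)* Use the spectrum of Theorem 1 with $r=\lceil\sqrt\kappa\rceil$. Set $\ell=c_1S\min\{\kappa/T,\sqrt\kappa/k\}$ for a constant $c_1\le1$. By (3) and (8),

$$\mathcal I+\log(2+T\ell/S)\le4(\sqrt{c_1}+c_1)\sqrt\kappa+4+\log(2+\kappa).$$

This is at most $r/300$ if $c_1$ is small and $\kappa_0$ is large. As $r\le2\sqrt\kappa$, Theorem 1 gives $\mathcal E(\hat\theta)\ge e^{-12}\ell/96$.

*(b)* Use $r=\lceil\sqrt\kappa\log T/12\rceil$. Suppose that $\mathcal E(\theta_t)<c\kappa S/t$ throughout $[t_0,T]$. Then $b_t$ obeys the same bound. Decompose

$$\theta_t=m_T-(m_T-m_t)+(\theta_t-m_t).$$

The matrix $\Gamma$ is at most three times the sum of the three Gram matrices. The first has rank one and contributes at most $\log(1+6T\ell/S)$ to $\mathcal I$. The third contributes at most $6R/S\le6k\ell/S+6$.

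For the second, write $m_T-m_t=\sum_{t<u\le T}(m_u-m_{u-1})$. Group these orthogonal increments into the blocks $(0,t_0]$, $(t_0,2t_0]$, $(2t_0,4t_0],\dots$, cutting off the last block at $T$. The Gram matrix is a sum of one matrix per block. For a block $(p,q]$, this matrix is supported on $s,t<q$. There it has the form $a_{\max(s,t)}$, with $a$ nonincreasing and at most $2b_p$.

After reversing the indices, Lemma 10 bounds the contribution of the block by $2\sqrt{6qb_p/S}$. This is $2\sqrt{6t_0\ell/S}$ for the first block. It is at most $2\sqrt{12c\kappa}$ for each of the others, of which there are at most $\lceil\log_2T\rceil$. Altogether,

$$\mathcal I+\log(2+T\ell/S)\le(2+10\sqrt{c\kappa})\log T+O(1),$$

where the $O(1)$ term depends only on $\kappa,k,t_0$ and $\ell/S$. For small $c$, large $\kappa_0$ and large $T$, this is at most $r/300$. Theorem 1 then gives $\mathcal E(\theta_T)\ge e^{-2}\ell\,T^{-1/2}/96$. For large $T$, this contradicts $\mathcal E(\theta_T)<c\kappa S/T$. □

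### A.3.3 Weighted windows

Suppose that each window exactly minimizes $\sum_j\omega_j\mathcal E(\theta_{n+j})$, where $\sum_j\omega_j=1$ and $\omega_j\ge\omega>0$. Comparison with standing still at $m_n$ gives

$$\omega\sum_j\big(\mathcal E(\theta_{n+j})-b_{n+j}\big)\le b_n-b_{n+k}.$$

Hence $R\le\ell/\omega$, and the proof of Theorem 2(a) applies with $1/\omega$ in place of $k$. Taking $\omega=\sqrt\kappa/T$ gives the claim at the end of Section 3.4.

## A.4 Minimax Optimality of the Greedy Rule

Write $\varepsilon_t=\mathcal E(\theta_t)$, $w_t=t+1$ and $A_t=\sum_{s\le t}w_s=(t+1)(t+2)/2$. The search space for $\theta_{t+1}$ is linear and contains $\theta_t,\bar\theta_t,g_t,\bar g_t$. In particular, $\varepsilon_t$ is nonincreasing. First-order optimality at the preceding step and unbiasedness of the noise give

$$\mathbb E[g_t^\top\theta_t]=\mathbb E[g_t^\top\bar\theta_{t-1}]=\mathbb E[g_t^\top\bar g_{t-1}]=0\qquad(t\ge1). \tag{9}$$

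The first equality also holds at $t=0$, since $\theta_0=0$.

Compare $\theta_{t+1}$ with $\theta_t-g_t$. Smoothness gives $\varepsilon_{t+1}\le\varepsilon_t-\frac12\mathbb E|\nabla f(\theta_t)|^2+\frac12V$, and therefore

$$\mathbb E|g_t|^2\le2V+2(\varepsilon_t-\varepsilon_{t+1}). \tag{10}$$

Let $Y=\sum_{t=0}^Tw_t\varepsilon_t$, so that $\varepsilon_T\le Y/A_T$.

### A.4.1 Convex case

By convexity, (9) and Cauchy–Schwarz,

$$Y\le\sum_tw_t\,\mathbb E[g_t^\top(\theta_t-\theta^*)]\le D\Big(\mathbb E\Big|\sum_tw_tg_t\Big|^2\Big)^{1/2}=D\Big(\sum_tw_t^2\,\mathbb E|g_t|^2\Big)^{1/2}.$$

Summation by parts gives $\sum_tw_t^2(\varepsilon_t-\varepsilon_{t+1})\le\sum_t(2t+1)\varepsilon_t\le2Y$. Also $\sum_tw_t^2\le(T+1)A_T$. With (10), these give

$$Y^2\le D^2\big(2V(T+1)A_T+4Y\big).$$

Hence $Y\le4D^2+D\sqrt{2V(T+1)A_T}$. Dividing by $A_T$ proves the first bound of Theorem 3.

### A.4.2 Strongly convex case

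Following Nesterov's estimate sequences, define

$$\psi_t(z)=\sum_{s\le t}w_s\Big(g_s^\top(z-\theta_s)+\frac{|z-\theta_s|^2}{2\kappa}\Big)=\psi_t^*+\frac{A_t}{2\kappa}|z-z_t^*|^2,$$

where $z_t^*=\bar\theta_t-\kappa\bar g_t$. Strong convexity gives $Y\le-\mathbb E\psi_T(\theta^*)\le-\mathbb E\psi_T^*$.

Put $A_{-1}=\psi_{-1}^*=0$ and $u_t=(A_{t-1}z^*_{t-1}+w_t\theta_t)/A_t$, with $u_0=\theta_0$. By convexity of the squared norm,

$$\psi_t(z)\ge\psi_{t-1}^*+w_tg_t^\top(z-\theta_t)+\frac{A_t}{2\kappa}|z-u_t|^2.$$

Minimizing over $z$,

$$\psi_t^*\ge\psi_{t-1}^*+w_tg_t^\top(u_t-\theta_t)-\frac{\kappa w_t^2}{2A_t}|g_t|^2.$$

The middle term has mean zero by (9), and $w_t^2\le2A_t$. Summing and using (10) gives $Y\le\kappa(2V(T+1)+2\ell)$. Dividing by $A_T$ proves the second bound of Theorem 3. □

## A.5 Greedy Learning Rate and Momentum

Take $H=\Sigma=\operatorname{diag}(1,1/\kappa)$. Place $\theta^*$ on the second axis, with $\ell=\kappa^2/(32T)\le1/32$. Let $e_t=\theta_t-\theta^*$.

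Greedy optimality makes $e_{t+1}$ orthogonal to $v_t$ and $g_t$, and hence to $v_{t+1}$. It follows that

$$\|e_t\|\le\sqrt{2\ell}\le\tfrac14,\qquad \sum_t\|v_t\|^2\le2\ell,\qquad \langle v_{t+1},v_t\rangle=0.$$

The last identity says $\mu_t\|v_t\|^2=\alpha_t\langle He_t,v_t\rangle$. The fresh noise in the first coordinate gives $|\alpha_t|\le\|v_{t+1}\|$. Together these imply $|\mu_t|\,\|v_t\|\le\|v_{t+1}\|/4$.

Let $x_t$ and $u_t$ be the means of the second coordinates of $e_t$ and $v_t$. Then $u_{t+1}=\mu_tu_t-\alpha_tx_t/\kappa$. Since the loss does not increase, $|x_t|\le|x_0|$. Induction on $t$ now gives $|u_t|\le2|x_0|\,\|v_t\|/\kappa$. Therefore

$$|x_T-x_0|\le\frac{2|x_0|}\kappa\sqrt{2T\ell}=\frac{|x_0|}2.$$

So $\mathcal E(\theta_T)\ge x_T^2/(2\kappa)\ge\ell/4$, which proves Proposition 4. □

## A.6 Matching Upper Bounds

A $(1,0)$-optimal optimizer projects $\theta^*$ onto the closed linear space of all available rules, so it exists and can be continued for any number of steps. Theorem 3 applies with $V=\mathbb E\operatorname{tr}\Sigma\le S$. This gives the first claim of Theorem 5.

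For the second claim, if $T\ge2k$ then

$$J_{T-k}\le b_{T-k}+\delta\le b_k+\delta\le J_0+\delta.$$

The bound $J_{T-k}\le J_0+\delta$ is trivial for $T=k$. It therefore suffices to construct one optimizer with $\sum_{t=1}^k\mathcal E(\theta_t)\le C\sqrt\kappa\,S\log(2k)$.

We use Nesterov's method with restarts and doubling batches. Stage $i=0,1,\dots$ performs $n=\lceil3\sqrt\kappa\rceil$ updates

$$x_{j+1}=y_j-\hat g_j,\qquad y_{j+1}=x_{j+1}+\beta(x_{j+1}-x_j),\qquad \beta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.$$

Here $\hat g_j$ averages $2^i$ gradients at $y_j$. The starting point $y_0=x_0$ is the final $x_n$ of the previous stage, or $0$ in stage $0$. Each $x_j$ is the sum of a noiseless trajectory from $x_0$ and a noise term that is conditionally centered.

The noiseless trajectory satisfies (Nesterov, 2004, Section 2.2.1)

$$\mathcal L(x_j)\le(1-\kappa^{-1/2})^j\Big(\mathcal L(x_0)+\frac{|x_0-\theta^*|^2}{2\kappa}\Big)\le2e^{-j/\sqrt\kappa}\mathcal L(x_0).$$

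Along an eigenvector with curvature $h$ and gradient variance $s^2$, the noise term is a stable second-order autoregression. Its coefficients are $\phi_1=(1-h)(1+\beta)$ and $\phi_2=-(1-h)\beta$. It starts at zero, so its variance is at most the stationary value

$$\frac{s^2}{2^i}\cdot\frac{1-\phi_2}{(1+\phi_2)(1-\phi_2-\phi_1)(1-\phi_2+\phi_1)}\le\frac{s^2}{2^ih^2}.$$

Here we used $1+\phi_2\ge h$, $1-\phi_2-\phi_1=h$ and $\phi_1\ge0$. Summing over eigenvectors and averaging over tasks,

$$\mathcal E(x_j)\le2e^{-j/\sqrt\kappa}\,\mathcal E(x_0)+S/2^{i+1}.$$

Since $2e^{-3}<1/8$ and $\ell\le S$, induction shows that stage $i$ starts with loss at most $2S/2^i$. Within that stage, $\mathcal E(x_j)\le4.5\,S/2^i$. The triangle inequality then gives $\mathcal E(y_j)\le41S/2^i$. So the $n2^i$ queries of the stage have total loss at most $41nS$. The iterates $\theta_0,\dots,\theta_k$ meet at most $1+\log_2(k+1)$ stages. This proves Theorem 5. □

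## A.7 Two Steps with an Uncounted Probe

Given $H$ and the seed, observing $g_0,\dots,g_{t-1}$ is equivalent to observing

$$\mathbf c_s=\theta_s-H^{-1}g_s=\theta^*-H^{-1}\xi_s\qquad(s<t).$$

Given the task, these are independent $\mathcal N(\theta^*,\sigma^2H^{-1})$. Put $\eta_t=(t+\sigma^2/\tau^2)^{-1}$. The posterior of $\theta^*$ has mean $p_t=\eta_t\sum_{s<t}\mathbf c_s$ and covariance $\sigma^2\eta_tH^{-1}$. Thus every function $x$ of $H$, the seed and these gradients satisfies

$$\mathcal E(x)=B_t+\tfrac12\|x-p_t\|^2. \tag{11}$$

Fix an even $n$, and let $v=\theta_n-\eta_{n+1}\sum_{s\le n}\theta_s$. For $M>0$, consider the rules

$$\theta'_{n+1}=\theta_n+Mv,\qquad \theta'_{n+2}=\theta_n-\frac{g'_{n+1}-g_n}M-\eta_{n+1}\sum_{s\le n}g_s,$$

where $g'_{n+1}$ is the gradient observed at $\theta'_{n+1}$. These rules do not use $H$. As $M\to\infty$, the finite difference converges to $Hv$ in mean square. Hence $\theta'_{n+2}$ converges to $x=\theta_n-H(\theta_n-p_{n+1})$, and

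$$x-p_{n+1}=(I-H)(\theta_n-p_{n+1}).$$

Let $q=(1-1/\kappa)^2$. Applying (11) to both $x$ and $\theta_n$, and using near-optimality of the actual rules, we get

$$\mathcal E(\theta_{n+2})\le q\,\mathcal E(\theta_n)+(1-q)B_{n+1}+\delta.$$

Unroll this recurrence. It bounds $\mathcal E(\theta_T)$ by $\delta/(1-q)\le\kappa\delta$ plus a convex combination of $\ell=B_0$ and the $B_{n+1}$. The terms with $n\ge T-u$ are at most $B_{T-u}$. The others are at most $\ell$ and have total weight $q^{u/2}\le e^{-u/\kappa}$. This proves Theorem 6. □
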